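\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Note on the Quadratic Threshold for Ratios of\\ Monotone Supermodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the ratio of two monotone supermodular functions can be approximated when, on every set, the marginal values sum to at most $d$ times the value. For fixed $d>1$ and polynomially many queries, the optimal factor is $\Theta((n/\log n)^{(d-1)/2})$ if $d<2$ and $\Theta((n/\log n)^{d-1})$ if $d\geq 2$, so the exponent jumps at $d=2$. If only the denominator of the maximized ratio is restricted, a bounded factor is achievable exactly when $d<2$.
\end{abstract}

Let $E$ be a ground set of $n$ elements. A function $f:2^E\to\mathbb{R}_{\geq 0}$ is \emph{supermodular} if each marginal value $f(e\mid S)=f(S+e)-f(S)$ is non-decreasing in $S\subseteq E-e$. Let $\F_\infty$ be the class of such functions with $f(\emptyset)=0$, all of which are monotone non-decreasing. For real $d\geq 1$, let $\F_d$ consist of those $f\in\F_\infty$ for which
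\begin{align*}
\sum_{e\in S}f(e\mid S-e)\leq d\cdot f(S)\qquad\text{for all }S\subseteq E.
\end{align*}
The least such $d$ is the parameter $c_f$ of Chekuri, Quanrud and Torres~\cite{cqt}, see also~\cite{cck}. It plays the role of a degree. The functions in $\F_1$ are modular, and $\F_d$ contains the number of induced edges in a hypergraph of rank at most $d$, as well as all sums of $d$-th powers of non-negative modular functions.

Given value oracles for $f\in\F_p$ and $g\in\F_q$, we wish to maximize $h=f/g$, where $0/0=0$ and $t/0=\infty$ for $t>0$. This is the same problem as minimizing $g/f$, and non-increasing functions that vanish at $E$ reduce to it by taking complements. An algorithm has ratio $\rho$ if, with probability at least $2/3$, it returns a set $S$ with $\rho\cdot h(S)\geq\max h$. The ratio is \emph{bounded} if $\rho$ is finite and does not depend on the particular functions.

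Ratios of supermodular functions were proposed in~\cite{bai}, and Li~\cite{li} showed that polynomially many queries give no bounded ratio in general. His non-decreasing instance has $c_f,c_g=\Omega(n)$. At the other extreme the problem is solvable exactly when $g$ is modular~\cite{fujishige,harb}. In between, there are guarantees in terms of curvature and submodularity ratio~\cite{qian,wang}, and for the edge count of a graph divided by a convex function of $|S|$~\cite{km}. We ask how the approximability depends on $c_f$ and $c_g$, which to our knowledge has not been studied. The answer is discontinuous at the degree of graph edge counts. Throughout, $p$ and $q$ are fixed, $n$ is large, and implied constants may depend on $p$ and $q$.

\begin{theorem}\label{thm:main}
Let $1<p\leq q\leq\infty$ with $p$ finite. There is a constant $C$ such that for $n^C\leq Q\leq 2^n$, the best ratio achievable with $Q$ queries for $f\in\F_p$ and $g\in\F_q$ is
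\begin{align*}
\Theta\Big(\Big(\frac{n}{\log Q}\Big)^{(p-1)/2}\Big)\quad\text{if }q<2,
\qquad\qquad
\Theta\Big(\Big(\frac{n}{\log Q}\Big)^{p-1}\Big)\quad\text{if }q\geq 2.
\end{align*}
The upper bounds are attained in time polynomial in $Q$, and they also hold for $1<q<p<\infty$.
\end{theorem}

\begin{proof}
Write $a=p-1$ and $b=q-1$. We give the two algorithms first, without assuming $p\leq q$, and then the two hard instances. For an integer $1\leq k\leq n/4$, the algorithms take $n^{O(1)}2^{O(k)}$ steps and have ratios $O((n/k)^{a})$ and $O((n/k)^{a/2})$. The upper bounds follow by letting $k$ be a small constant times $\log Q$.

We use the standard fact that the ratio of a function in $\F_\infty$ to a non-negative modular function can be maximized exactly in strongly polynomial time, by parametric submodular minimization~\cite{fujishige,iff}. We also use the following consequence of supermodularity, valid for $f\in\F_\infty$ and $T\subseteq S$:
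\begin{align}\label{eq:basic}
\max\Big\{f(T),\ \sum_{e\in T}f(e\mid S\setminus T)\Big\}\leq f(S)-f(S\setminus T)\leq\sum_{e\in T}f(e\mid S-e).
\end{align}

\medskip
When $q$ is arbitrary, it is enough to search among small sets. The argument extends the averaging used for graphs in~\cite{km}. Let $S$ be partitioned into blocks $S_1,\ldots,S_s$ with $s>p$. Then
\begin{align*}
\sum_{i}f(S\setminus S_i)\geq(s-p)f(S),\qquad \sum_i g(S\setminus S_i)\leq(s-1)g(S).
\end{align*}
The first inequality follows from~\eqref{eq:basic} and $f\in\F_p$. For the second, build $S$ block by block, and note that adding $S_i$ increases $g$ by at most $g(S)-g(S\setminus S_i)$. Hence some $i$ satisfies $h(S\setminus S_i)\geq\frac{s-p}{s-1}h(S)$. By iterating, if $S$ has $m$ blocks, some union $T$ of at most $\lfloor p\rfloor$ of them satisfies
\begin{align}\label{eq:peel}
h(S)\leq h(T)\prod_{s=\lfloor p\rfloor+1}^{m}\Big(1+\frac{a}{s-p}\Big)=O(m^{a})\cdot h(T).
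\end{align}
Now split $E$ into $\lceil n/k\rceil$ parts of size at most $k$, and return the best set that meets at most $\lfloor p\rfloor$ parts. There are at most $(n2^k)^{p}$ such sets, and~\eqref{eq:peel} gives the ratio $O((n/k)^a)$.

\medskip
When $q<2$, the exponent can be halved. The plan is to compute from $g$ a product distribution that does not neglect any cheap set, and to optimize inside samples from it. Put $K=1/(2-q)\geq 1$. For all $S,T\subseteq E$ we have
\begin{align}\label{eq:sub}
g(S\cup T)\leq K\big(g(S)+g(T)\big),\qquad g(S)\leq O(n^b)\sum_{e\in S}g(e).
\end{align}
For the first inequality we may assume that $S$ and $T$ are disjoint, and then~\eqref{eq:basic} gives $2g(S\cup T)-g(S)-g(T)\leq q\,g(S\cup T)$. The second is~\eqref{eq:peel} applied to the ratio $g(S)/\sum_{e\in S}g(e)$ with singleton blocks, since $\lfloor q\rfloor=1$.

For $x\in[0,1]^E$, write $X\sim x$ if $X$ contains each $e$ independently with probability $x_e$. Let $G(x)=\Ex\,g(X)$ be the multilinear extension~\cite{ccpv}. Its derivatives $\partial_eG(x)=\Ex\,g(e\mid X-e)$ are non-negative and non-decreasing in $x$. Since $\sum_e x_e\partial_eG(x)=\Ex\sum_{e\in X}g(e\mid X-e)$, we have
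\begin{align}\label{eq:euler}
G(x)\leq\sum_e x_e\partial_eG(x)\leq q\,G(x),\qquad G(\theta x)\geq\theta^qG(x)\quad\text{for }0<\theta\leq 1.
\end{align}
The last inequality holds because the preceding one makes $\theta^{-q}G(\theta x)$ non-increasing in $\theta$. The same statements hold for $f$, with $p$ in place of $q$. Moreover, for $x\in[0,1/2]^E$ and any set $R$, inequalities~\eqref{eq:basic} and~\eqref{eq:sub} give
\begin{align}\label{eq:grad}
\sum_{e\in R}\partial_eG(x)\leq 2\,\Ex\sum_{e\in R\setminus X}g(e\mid X)\leq 2\,\Ex\,g(X\cup R)\leq 2K\big(G(x)+g(R)\big).
\end{align}

Let $R$ be an optimal set. We may assume $f(R)>0$. If $g(R)=0$, then $\{e:g(e)=0\}$ is also optimal by~\eqref{eq:sub}, and we include this set as a candidate. Otherwise, again by~\eqref{eq:sub}, one of the numbers $B=2^jg(e)>0$ with $e\in E$ and $0\leq j\leq O(\log n)$ satisfies
\begin{align*}
g(R)\leq B<2g(R).
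\end{align*}
We try all of them, cutting each run off at the time bounds below, and return the best set found. Consider the correct $B$ and discard the elements with $g(e)>B$. None of them lies in $R$, and all remaining values of $g$ are $O(n^2B)$.

We claim that in polynomial time, with probability $1-o(1)$, we can find $x\in(0,1/2]^E$ with
\begin{align}\label{eq:center}
\partial_eG(x)\leq\frac{4B}{nx_e}\ \text{ for all }e,\qquad G(x)\leq 4B,\qquad \sum_{e\in R}\frac1{x_e}\leq 42Kn.
\end{align}
Start with all $x_e=1/2$ and let $z_e=nx_e\partial_eG(x)/B$. In each round, compute estimates $\hat z_e$ with $|\hat z_e-z_e|\leq 1/4$. As $z_e$ is the mean of a random variable in $[0,O(n^3)]$, polynomially many samples achieve this with exponentially small failure probability. If some $\hat z_e>3$, halve that $x_e$. Otherwise, if some $e$ has $\hat z_e<1/2$ and $x_e<1/2$, double that $x_e$. If neither applies, stop. The potential
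\begin{align*}
\frac{nG(x)}{B}+\sum_e\log_2\frac1{x_e}
\end{align*}
is non-negative and initially $O(n^3)$. By multilinearity, a halving changes it by $1-z_e/2\leq-3/8$, and a doubling changes it by $z_e-1\leq-1/4$. So the process stops after $O(n^3)$ rounds. At that point every $z_e\leq 4$, which together with~\eqref{eq:euler} gives the first two parts of~\eqref{eq:center}. Also $z_e\geq 1/4$ unless $x_e=1/2$, so by~\eqref{eq:grad},
\begin{align*}
\sum_{e\in R}\frac1{x_e}\leq 2n+\frac{4n}{B}\sum_{e\in R}\partial_eG(x)\leq 2n+40Kn\leq 42Kn.
\end{align*}

The algorithm now repeatedly draws $X\sim x$ and maximizes $f(T)/w_X(T)$ over $T\subseteq X$, where
\begin{align*}
w_X(T)=\sum_{e\in T}g(e\mid X-e)\geq g(T)
\end{align*}
by~\eqref{eq:basic}. Waiting for a sample that overlaps the optimum unusually well, and then using submodular minimization, is an idea of Svitkina and Fleischer~\cite{sf}. Here the last part of~\eqref{eq:center} controls the waiting time. Set
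\begin{align*}
\theta=\sqrt{k/n}\leq\frac12,\qquad \lambda=\frac{\theta^{a}f(R)}{24K^2B}\geq\frac{\theta^a h(R)}{48K^2},
\end{align*}
and call $X$ \emph{good} if some $T\subseteq X$ has $f(T)>\lambda w_X(T)$. A good sample yields a set with $h>\lambda$, and hence the ratio $O((n/k)^{a/2})$.

To bound the probability of a good sample, let $y_e=\max\{x_e,\theta\}$ for $e\in R$ and $y_e=x_e$ otherwise. Then $G(y)\leq\Ex_{X\sim x}\,g(X\cup R)\leq 5KB$, so~\eqref{eq:grad} gives $\sum_{e\in R}\partial_eG(y)\leq 12K^2B$. Draw $X\sim y$, and form $T$ by keeping each $e\in X\cap R$ independently with probability $\theta/y_e$. Then $T\sim\theta\one_R$, and the event $e\in T$ is independent of $X-e$. Therefore
\begin{align*}
\Ex f(T)\geq\theta^pf(R),\qquad \lambda\,\Ex\, w_X(T)=\lambda\theta\sum_{e\in R}\partial_eG(y)\leq\frac{\theta^pf(R)}2.
\end{align*}
Since $f(T)-\lambda w_X(T)$ never exceeds $f(R)$, it follows that $\Pr_y[\text{good}]\geq\theta^p/2$. Next,
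\begin{align*}
\sum_{X}\frac{\Pr_y[X]^2}{\Pr_x[X]}=\prod_{e\in R}\Big(1+\frac{(y_e-x_e)^2}{x_e(1-x_e)}\Big)\leq\exp\Big(2\theta^2\sum_{e\in R}\frac1{x_e}\Big)\leq\exp(84Kk).
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{align*}
\Pr\nolimits_x[\text{good}]\geq\Pr\nolimits_y[\text{good}]^2\exp(-84Kk)\geq\tfrac14n^{-p}\exp(-84Kk).
\end{align*}
Thus $n^{O(1)}2^{O(k)}$ samples contain a good one with probability $1-o(1)$, which establishes the second upper bound.

\medskip
For the lower bounds we hide a random set $R$, following~\cite{sf,ghim}. Let $(f_0,g_0)$ be a fixed instance and $(f_R,g_R)$ a random one, with objectives $h_0$ and $h_R$. Suppose that
\begin{align}\label{eq:hide}
\Pr\big[(f_R(S),g_R(S))\neq(f_0(S),g_0(S))\big]\leq\frac1{10(Q+1)}\qquad\text{for every }S,
\end{align}
and that $h_R(R)\geq\rho\max h_0>0$ with probability at least $0.9$. Fix the random bits of an algorithm and run it on $(f_0,g_0)$. With probability at least $0.9$ the two instances agree on all queried sets and on the output, in which case the run on $(f_R,g_R)$ is identical. Hence for some $R$ the algorithm does better than ratio $\rho$ with probability at most $0.2$. We now take $k=8\ln(10(Q+1))$. We may assume $k\leq n$, as otherwise the claimed bounds are constant.

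Write $u=|S\cap R|$, $v=|S\setminus R|$ and $s=u+v$. Membership in $\F_d$ will be checked by the following test. Suppose that $V$ is continuously differentiable on $\mathbb{R}_{\geq0}^2$, that $V(0,0)=0$, and that
\begin{align}\label{eq:test}
V_u,V_v\text{ are non-negative and non-decreasing in both variables},\qquad uV_u+vV_v\leq dV.
\end{align}
Then $S\mapsto V(u,v)$ belongs to $\F_d$. Indeed, its marginal values are integrals of $V_u$ or $V_v$ over unit intervals, so they are non-decreasing, and deleting an element loses at most $V_u(u,v)$ or $V_v(u,v)$ respectively.

\medskip
When $q\geq 2$, we hide a set on which the denominator is small. Let $t=\max\{p,2\}\leq q$, and let $R$ contain each element independently with probability $1/4$. With $z_+=\max\{z,0\}$, define
\begin{align*}
U(u,v)&=(u+v)^2-(u-v)_+^2,\\
f_R(S)&=s^p,\\
g_R(S)&=\big(U(u,v)^{t/2}-k^t\big)_++2k^{t-1}s,
\end{align*}
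and let $(f_0,g_0)$ be the instance with $R=\emptyset$. Clearly $f_R\in\F_p$. We have $U_u=2v+2\min\{u,v\}$ and $U_v=2u+2\max\{u,v\}$, and $U^{t/2}$ is homogeneous of degree $t\geq2$. So $U^{t/2}$ satisfies~\eqref{eq:test} with $d=t$. A convex non-decreasing function of a monotone supermodular function is supermodular, so $g_R\in\F_\infty$. If $U^{t/2}\leq k^t$ at $S$, the marginal values of $g_R$ on $S$ sum to $g_R(S)$. Otherwise $s>k$, because $U\leq s^2$, and they sum to at most
\begin{align*}
tU^{t/2}+2k^{t-1}s=t\,g_R(S)+tk^t-2(t-1)k^{t-1}s\leq t\,g_R(S).
\end{align*}
Hence $g_R\in\F_t\subseteq\F_q$.

The instances differ at $S$ only if $s>k$ and $u>s/2$. By Hoeffding's inequality this has probability at most $\exp(-k/8)$, so~\eqref{eq:hide} holds. Furthermore $g_0(S)\geq\max\{s^t,k^{t-1}s\}\geq k^{t-p}s^p$, so $\max h_0\leq k^{p-t}$. On the other hand $U(u,0)=0$, and $|R|\geq n/8$ with probability $1-o(1)$. In that event
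\begin{align*}
\frac{h_R(R)}{\max h_0}\geq\frac{|R|^p}{2k^{t-1}|R|}\cdot k^{t-p}\geq\frac12\Big(\frac n{8k}\Big)^{a},
\end{align*}
as required.

\medskip
When $q<2$, we instead hide a set on which the numerator is large. For later use we allow any order of $p$ and $q$. Put
\begin{align*}
\beta=\min\{a,b\},\qquad \gamma=\beta/a,\qquad m=k^{a/(a+\beta)}n^{\beta/(a+\beta)},
\end{align*}
so that $k\leq m\leq n$ and $k(n/m)^\gamma=m$. Define convex functions $\psi$ and $\chi$ by $\psi(0)=\chi(0)=0$ and
\begin{align*}
\psi'(z)=\max\{1,z/k\}^{a},\qquad \chi'(z)=\max\{1,z/m\}^{\beta}.
\end{align*}
Integrating $\psi'(rz)\geq r^a\psi'(z)$ over $r\in[0,1]$ gives $z\psi'(z)\leq p\,\psi(z)$, and likewise $z\chi'(z)\leq(1+\beta)\chi(z)$. Let $R$ contain each element independently with probability $m/(12n)$, and define
\begin{align*}
f_R(S)&=V(u,v)=\min_{u\leq z\leq s}\big\{\psi(z)+\chi(s-z)\big\},\\
g_R(S)&=\chi(s).
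\end{align*}
Again $(f_0,g_0)$ is the instance with $R=\emptyset$. Then $g_R\in\F_{1+\beta}\subseteq\F_q$, and the choice $z=0$ shows that $h_0\leq1$.

To see that $f_R\in\F_p$, let $\phi(s)=V(0,s)$ be the infimal convolution of $\psi$ and $\chi$. Since $\psi'(0)=\chi'(0)$, some $z^*\in[0,s]$ satisfies $\psi'(z^*)=\chi'(s-z^*)$. Any such $z^*$ attains the minimum defining $\phi(s)$, and $\phi$ is convex and continuously differentiable, with $\phi'(s)$ equal to this common value. There are two regions.
\begin{itemize}
\item If $\psi'(u)\leq\chi'(v)$, we may take $z^*\geq u$. Then $V=\phi(s)$ and $\psi'(u)\leq\phi'(s)\leq\chi'(v)$.
\item If $\psi'(u)\geq\chi'(v)$, we may take $z^*\leq u$. Then $V=\psi(u)+\chi(v)$ and $\psi'(u)\geq\phi'(s)\geq\chi'(v)$.
\end{itemize}
Values and gradients agree where the regions meet, so $V$ is continuously differentiable, with
\begin{align*}
V_u=\max\{\phi'(s),\psi'(u)\},\qquad V_v=\min\{\phi'(s),\chi'(v)\}.
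\end{align*}
Both are non-negative and non-decreasing. The quantity $uV_u+vV_v$ equals $z\psi'(z)+(s-z)\chi'(s-z)$, with $z=z^*$ in the first region and $z=u$ in the second. It is therefore at most $pV$, and~\eqref{eq:test} holds with $d=p$.

The instances differ at $S$ only if $\psi'(u)>\chi'(v)$, that is, $u>k\max\{1,v/m\}^\gamma$. This implies
\begin{align*}
u>\tau(s):=k\max\Big\{1,\frac s{2m}\Big\}^{\gamma}\geq\frac m2\Big(\frac sn\Big)^\gamma.
\end{align*}
The implication is immediate if $v\geq s/2$ or $s\leq2m$, and otherwise $u>s/2\geq ks/(2m)\geq\tau(s)$. The variable $u$ is binomial with mean $\mu=ms/(12n)$, so the Chernoff bound $\Pr[u\geq\tau]\leq(3\mu/\tau)^\tau$ yields
\begin{align}\label{eq:tail}
\Pr[f_R(S)\neq f_0(S)]\leq\Big(\frac12\Big(\frac sn\Big)^{1-\gamma}\Big)^{\tau(s)}\leq2^{-k}.
\end{align}
Thus~\eqref{eq:hide} holds. Finally, $m/24\leq|R|\leq m$ with probability $1-o(1)$, and then
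\begin{align}\label{eq:gap}
h_R(R)=\frac{\psi(|R|)}{|R|}\geq\frac{\psi'(|R|)}p\geq\frac1p\Big(\frac m{24k}\Big)^a=\Omega\Big(\Big(\frac nk\Big)^{a\beta/(a+\beta)}\Big).
\end{align}
For $p\leq q$ we have $\beta=a$, so the exponent is $a/2$, matching the algorithm.
\end{proof}

The same threshold appears when the numerator has the larger degree. In particular, it marks exactly where the impossibility result of~\cite{li} begins.

\begin{theorem}\label{thm:second}
Let $1<q<p\leq\infty$, $f\in\F_p$ and $g\in\F_q$.
\begin{enumerate}
\item[(i)] If $p=\infty$, a bounded ratio is achievable with polynomially many queries if and only if $q<2$. In that case the ratio $O(n^{q-1})$ is achievable in polynomial time, and the exponent $q-1$ is optimal.
\item[(ii)] If $q<2$ and $p$ is finite, every algorithm with polynomially many queries has ratio
\begin{align*}
\Omega\big(n^{(p-1)(q-1)/(p+q-2)}\big),
\end{align*}
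where the constant may depend on the polynomial. If $p<2$, this ratio is attained in polynomial time up to a constant factor.
\end{enumerate}
\end{theorem}

\begin{proof}
We keep the notation of the previous proof and begin with (ii). For the lower bound, use the last construction with $k$ a large constant. Now $\beta=b$ and $\gamma<1$. If $s\leq\sqrt{mn}$, the middle expression in~\eqref{eq:tail} is at most $(m/n)^{(1-\gamma)k/2}=n^{-\Omega(k)}$. If $s>\sqrt{mn}$, it is at most $2^{-\tau(s)}$, where $\tau(s)=n^{\Omega(1)}$. So for any polynomial $Q$ some constant $k$ ensures~\eqref{eq:hide}, and~\eqref{eq:gap} gives the bound $\Omega(n^{ab/(a+b)})$.

When $p<2$, handle the case $g(R)=0$ and guess $B$ as before, and compute $x$ as in~\eqref{eq:center}. Let
\begin{align*}
\theta=n^{-a/(a+b)},\qquad L=\{e:x_e\geq\theta\},\qquad w(T)=\sum_{e\in T}\frac{4B}{nx_e}.
\end{align*}
Return the best set among the singletons and a maximizer of $f/w$ over subsets of $L$. By~\eqref{eq:center}, the optimal set $R$ satisfies $w(R)=O(B)$ and $|R\setminus L|=O(\theta n)$. By~\eqref{eq:sub} applied to $f$, one of $f(R\setminus L)$ and $f(R\cap L)$ is $\Omega(f(R))$. In the first case $h(R\setminus L)=\Omega(h(R))$, so by~\eqref{eq:peel} some singleton has ratio $O((\theta n)^a)$. In the second case, \eqref{eq:euler} and~\eqref{eq:center} show that every $T\subseteq L$ satisfies
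\begin{align*}
\theta^qg(T)\leq G(\theta\one_T)\leq\theta\sum_{e\in T}\partial_eG(\theta\one_T)\leq\theta\sum_{e\in T}\partial_eG(x)\leq\theta\,w(T).
\end{align*}
The maximizer of $f/w$ therefore has $h\geq\theta^bf(R\cap L)/w(R)=\Omega(\theta^bh(R))$. Since $(\theta n)^a=\theta^{-b}=n^{ab/(a+b)}$, this proves (ii).

When $p=\infty$ and $q<2$, maximize $f(S)/\sum_{e\in S}g(e)$. This denominator is at most $g(S)$ by~\eqref{eq:basic}, so~\eqref{eq:sub} gives the ratio $O(n^b)$. Taking $p$ arbitrarily large in (ii) shows that no smaller exponent is possible.

When $p=\infty$ and $q\geq2$, we adapt the perturbation of a single value used in~\cite{li}. Let $n$ be even, ignoring one element otherwise. Fix a perfect matching on $E$, and let $\nu(S)$ be the number of its edges inside $S$. Let $R$ contain one uniformly random endpoint of each edge, chosen independently. For $M>0$ define
\begin{align*}
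g_0(S)=g_R(S)&=|S|+M\nu(S),\\
f_0(S)&=|S|+M(|S|-n/2)_+,\\
f_R(S)&=f_0(S)+M\cdot\one[S=R].
\end{align*}
Then $g_0\in\F_2$, and $h_0\leq1$ because $\nu(S)\geq(|S|-n/2)_+$. Raising the value at $R$ can violate an inequality $f(S+i+j)+f(S)\geq f(S+i)+f(S+j)$ only if $R$ is $S+i$ or $S+j$. In that case $f_0$ satisfies it with slack $M$, so $f_R\in\F_\infty$. A fixed set equals $R$ with probability at most $2^{-n/2}$, so~\eqref{eq:hide} holds for every polynomial $Q$. As $h_R(R)=1+2M/n$ and $M$ is arbitrary, no bounded ratio is achievable.
\end{proof}

The two theorems leave open the optimal ratio for finite $p\geq2$ with $1<q<p$.

\end{document}
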